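\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\bm{Y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\df}{def}

\title{On the Worst-Case Length of the Longest Common Subsequences With a Random Word}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A word of length $n$ is drawn uniformly over a fixed alphabet of $m\ge2$ letters. A second word, of length $\nu n$ with $\nu$ fixed, is then chosen so as to make their longest common subsequences as short as possible. For $\nu<1/m$, we show that with high probability only a bounded number of its letters remain unmatched, although the threshold for containing every word exactly is smaller by the factor $1+1/2+\cdots+1/m$. When $d$ factors of large bounded length may be erased, the threshold is the normalized length of the shortest common non-subsequences of $d+1$ independent random words, and its distance to $1/m$ is of order $d^{-1/2}$. For $\nu>1/m$, the worst-case length has a linear variance, and its limiting law is a Brownian min--max functional.
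\end{abstract}

\section{Introduction and Statement of Results}

Let $\Y=(Y_i)_{i\ge1}$ be i.i.d.\ and uniform on $\A=\{\alpha_1,\ldots,\alpha_m\}$, $m\ge2$, and let $\Y^{(n)}:=Y_1\cdots Y_n$. For two words $z$ and $y$, write $LC(z,y)$ for the length of their longest common subsequences. Since Chv\'atal and Sankoff \cite{CS}, $LC(z,\Y^{(n)})$ has mostly been studied for a random $z$ independent of $\Y$. Houdr\'e and Liu \cite{HL}, extending \cite{BM}, proved that its variance is of linear order when $z$ has length $n$ and also uses, with probability $p\in(0,1)$, a letter omitted from $\Y$; see also \cite{DH}. Once the $N$ occurrences of that letter are discarded, their model compares $\Y^{(n)}$ with a uniform word of length $n-N$.

One ingredient of their proof, \cite[Lemma 3]{HL}, is that an independent word of length $\nu n$, $\nu<1/m$, is very likely to be a subsequence of $\Y^{(n)}$. Another is the division of $\Y^{(n)}$ into compartments, each of which omits a letter. The second ingredient shows that the first cannot hold for all words at once. Indeed, by always asking for the letter which takes longest to appear, one builds a word of length about $n/(mH_m)$, where $H_m:=\sum_{i=1}^m1/i$, which is not a subsequence of $\Y^{(n)}$. Abraham, Brockman, Sapp and Godbole \cite[Theorem 4.1]{ABSG} proved that $\nu=1/(mH_m)$ is the threshold for containing all the words of length $\nu n$. For the combinatorics of absent subsequences, see \cite{Heb}, \cite{KKMS}.

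We ask by how much the containment fails past this threshold, a question which does not seem to have been considered. Let
\[
W_n(k):=\min_{z\in\A^k}LC(z,\Y^{(n)}),
\]
so that $W_n(n-N)$ is the least value which the length studied in \cite{HL} can take, given $\Y$ and $N$. Both $W_n(k)$ and $k-W_n(k)$ are non-decreasing in $k$. Repeating the rarest letter of $\Y^{(n)}$ gives
\begin{equation}\label{eq:easy}
W_n(k)\le\min(k,n/m).
\end{equation}
A union bound over $z$ cannot match \eqref{eq:easy}. For $k=(1-\delta)n/m$ there are $m^k$ words, and each fails to be a subsequence with probability $e^{-O(\delta^2)n}$. Nevertheless, for fixed $\delta>0$, the bound \eqref{eq:easy} is attained up to an additive constant. Below, \emph{with overwhelming probability} means with probability at least $1-e^{-an}$ for all large $n$, where $a>0$ may depend on every parameter except $n$.

\begin{theorem}\label{thm:main}
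There exist constants $1/(mH_m)=\nu_0\le\nu_1\le\cdots$, all smaller than $1/m$ and converging to $1/m$, with the following property. For fixed $d\ge0$ and $\nu>0$, and for $k=\lfloor\nu n\rfloor$, with overwhelming probability,
\[
W_n(k)\ge k-d\quad\text{if }\nu<\nu_d,\qquad\qquad W_n(k)<k-d\quad\text{if }\nu>\nu_d.
\]
In particular, $W_n(\lfloor\nu n\rfloor)/n\to\min(\nu,1/m)$ almost surely, for every $\nu>0$.
\end{theorem}

The bound \eqref{eq:easy} holds with any word of length $n$ in place of $\Y^{(n)}$. So, once boundedly many deletions are allowed, a random word is to first order as universal as the best word, $(\alpha_1\cdots\alpha_m)^{n/m}$.

The thresholds can be identified if one counts gaps rather than letters. Let $G_n(k,d,\ell)$ be the event that each word of length $k$ becomes a subsequence of $\Y^{(n)}$ after erasing at most $d$ of its factors (blocks of consecutive letters), each of length at most $\ell$. A \emph{common non-subsequence} of several words is a word which is a subsequence of none of them, see \cite{Mid}. Let $\sigma_r$ be the limit of $1/n$ times the expected length of the shortest common non-subsequences of $r$ independent copies of $\Y^{(n)}$. This limit exists, as shown in Section~\ref{sec:main}.

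\begin{theorem}\label{thm:gaps}
Fix $d\ge0$ and $\nu>0$, and let $k=\lfloor\nu n\rfloor$. If $\nu<\sigma_{d+1}$, there is an $\ell$, independent of $n$, such that $G_n(k,d,\ell)$ holds with overwhelming probability. If $\nu>\sigma_{d+1}$, there is an $\epsilon>0$ such that even $G_n(k,d,\epsilon n)$ fails with overwhelming probability. Moreover, for some $c=c(m)>0$ and all $r\ge1$,
\begin{equation}\label{eq:sigma}
\frac{c}{\sqrt r}\le\frac1m-\sigma_r\le\frac1m\sqrt{\frac{2\ln m}{r}}.
\end{equation}
\end{theorem}

Above $1/m$, fluctuations of order $\sqrt n$ appear. Let $\bm B=(B_\alpha)_{\alpha\in\A}$ be a centered Brownian motion with $\E B_\alpha(t)B_\beta(t)=t(\bm1_{\alpha=\beta}/m-1/m^2)$. For $\rho>1$, let
\begin{equation}\label{eq:V}
V(\rho):=\inf_{q\ge1}\ \min_{\substack{a_1,\ldots,a_q\in\A\\ x_i\ge0,\ x_1+\cdots+x_q=\rho}}\ \max_{\substack{0=t_0\le\cdots\le t_q=1\\ t_i-t_{i-1}\le x_i}}\ \sum_{i=1}^q\bigl(B_{a_i}(t_i)-B_{a_i}(t_{i-1})\bigr).
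\end{equation}

\begin{theorem}\label{thm:law}
Let $k_n/n\to\nu\in(1/m,\infty)$. Then $V(m\nu)$ is almost surely finite, and
\[
\frac{W_n(k_n)-n/m}{\sqrt n}\Longrightarrow V(m\nu),
\]
with convergence of all the moments. In particular, $\Var W_n(k_n)/n$ converges, and its limit is positive.
\end{theorem}

In the omitted letter model, the worst case therefore changes its nature at $p=1-1/m$. For larger $p$, with overwhelming probability $W_n(n-N)$ is within a constant of $n-N$. For smaller $p$, conditioning on $N$ shows that the limiting law is that of $V(m(1-p))$, to which the fluctuations of $N$ do not contribute.

Our last result estimates the constants of Theorem~\ref{thm:main}. The exponents in its second part do not match.

\begin{theorem}\label{thm:const}
\begin{enumerate}[(i)]
\item For fixed $d$, and as $m\to\infty$, $\nu_d\sim\sigma_{d+1}\sim(d+1)/(m\ln m)$.
\item There exist $c,C>0$, depending only on $m$, such that for all $d\ge2$,
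\[
c\,d^{-1/2}\le\frac1m-\nu_d\le C(\ln d)^{2/3}d^{-1/3}.
\]
\end{enumerate}
\end{theorem}

Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $m$, whose values may change from line to line. For an interval $I$ of integers, $\Y_I$ is the corresponding factor of $\Y$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

The thresholds are obtained by subadditivity, and are then located with the help of Theorem~\ref{thm:gaps}. We repeatedly use the bounded differences inequality \cite{McD}: if $f$ is a function of $n$ independent variables, and changing one of them changes $f$ by at most $1$, then for $\lambda\in\mathbb R$ and $x\ge0$,
\begin{equation}\label{eq:mcd}
\E e^{\lambda(f-\E f)}\le e^{\lambda^2n/8},\qquad \bbP(\pm(f-\E f)\ge x)\le e^{-2x^2/n}.
\end{equation}

Let $\df(z,y):=|z|-LC(z,y)$ be the number of letters to be deleted from $z$ to obtain a subsequence of $y$. It cannot decrease when a letter is inserted in $z$, and cannot increase when a letter is inserted in $y$. Moreover,
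\begin{equation}\label{eq:def}
\min\bigl(\df(u,y),\df(v,y')\bigr)\le\df(uv,yy')\le\df(u,y)+\df(v,y').
\end{equation}
The left inequality holds since, in any matching, either all the matched letters of $u$ go to $y$, or all those of $v$ go to $y'$.

Let $S_d(y^1,\ldots,y^r)$ be the least length of a word $z$ such that $\df(z,y^j)>d$ for every $j$.

\begin{lemma}\label{lem:S}
The function $S_d$ is subadditive under coordinatewise concatenation. Changing one letter in one of the words changes it by at most $d+1$.
\end{lemma}

\begin{proof}
Subadditivity follows from \eqref{eq:def}. Since an insertion cannot decrease $S_d$, it remains to show that replacing $y^1=y'y''$ by $y'\alpha y''$ increases $S_d$ by at most $d+1$.

Let $z=z_1\cdots z_k$ be optimal before the insertion. For $0\le i\le d$, let $p_i$ be the least $p$ with $\df(z_1\cdots z_p,y')>i$. Let $\tilde z$ be obtained by doubling the letters at the positions $p_0,\ldots,p_d$. Then $\df(\tilde z,y^j)>d$ for $j\ge2$.

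Suppose that $\df(\tilde z,y'\alpha y'')\le d$. Then $\tilde z=uu'v$, where $|u'|\le1$, $\df(u,y')\le i$ and $\df(v,y'')\le d-i$, for some $i$. The prefix $u$ ends before the first copy of $z_{p_i}$, so $z_{p_i}\cdots z_k$ is a subsequence of $v$. Since $\df(z_1\cdots z_{p_i-1},y')\le i$, \eqref{eq:def} gives $\df(z,y^1)\le d$, a contradiction.
\end{proof}

By Fekete's lemma, with $\Y_1,\ldots,\Y_r$ independent copies of $\Y$, the limits
\[
\nu_d:=\lim_{n\to\infty}\frac{\E S_d(\Y^{(n)})}n,\qquad \sigma_r=\lim_{n\to\infty}\frac{\E S_0(\Y_1^{(n)},\ldots,\Y_r^{(n)})}n
\]
exist, and are also infima over $n$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $W_n(k)\ge k-d$ if and only if $k<S_d(\Y^{(n)})$. The two probability estimates thus follow from Lemma~\ref{lem:S} and \eqref{eq:mcd}, and the result of \cite{ABSG} recalled above gives the value of $\nu_0$. Next,
\[
G_n(k,d,1)=\{W_n(k)\ge k-d\},\qquad G_n(k,d,\ell)\subset\{W_n(k)\ge k-d\ell\}.
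\]
So Theorem~\ref{thm:gaps}, proved in the next section, gives
\begin{equation}\label{eq:compare}
\nu_d\le\sigma_{d+1}<\frac1m,\qquad \sup_d\nu_d\ge\sup_r\sigma_r=\frac1m.
\end{equation}
The almost sure limit follows from the Borel--Cantelli lemma, \eqref{eq:easy}, and the monotonicity of $W_n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gaps}}

Let $r=d+1$. The two sides of the threshold are treated separately, and \eqref{eq:sigma} is proved last.

\subsection{$\nu>\sigma_r$}

Choose an integer $D$ and $\epsilon>0$ such that $(D+d)(\sigma_r/D+2\epsilon)<\nu$. Let $\Y^{[1]},\ldots,\Y^{[D]}$ be the first $D$ consecutive blocks of $\Y$ of length $\lceil n/D\rceil$, and let $\Y^{[s]}$ be empty for the other integers $s$. For $1\le b\le D+d$, let $u_b$ be a shortest common non-subsequence of $\Y^{[b-d]},\ldots,\Y^{[b]}$. By Lemma~\ref{lem:S} and \eqref{eq:mcd}, with overwhelming probability each $u_b$ has length at most $(\sigma_r/D+\epsilon)n$. If $v$ is any word of length $\lfloor\epsilon n\rfloor$, then
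\[
z=u_1vu_2v\cdots vu_{D+d}
\]
has length at most $k$, and we extend it arbitrarily to length $k$.

A factor of length at most $\epsilon n$ meets at most one $u_b$. So, after $d$ such factors are erased, $D$ pieces $u_{b_1},\ldots,u_{b_D}$, with $b_1<\cdots<b_D$, are still intact. Since $s\le b_s\le s+d$, the piece $u_{b_s}$ is not a subsequence of $\Y^{[s]}$. By \eqref{eq:def}, $u_{b_1}\cdots u_{b_D}$ is not a subsequence of $\Y^{(n)}$. Hence $G_n(k,d,\epsilon n)$ fails.

\subsection{$\nu<\sigma_r$}

We will see that if a word resists $d$ erasures, then each of its pieces is a common non-subsequence of $r$ disjoint factors of $\Y$. These factors are not independent, since they are chosen with knowledge of $\Y$, and since a letter of $\Y$ is used for up to $r$ pieces. The next lemma shows that treating them as independent has a cost only logarithmic in their mean length.

An \emph{array} is a family $I=(I_{b,j})$ of possibly empty intervals of $\{1,\ldots,n\}$, with $K$ rows indexed by $b$ and $r$ columns indexed by $j$, such that:
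\begin{enumerate}[(i)]
\item in each row, the entries are pairwise disjoint;
\item in each column, the non-empty entries are pairwise disjoint, and move to the right as $b$ increases.
\end{enumerate}
Let $e(I)$ be the number of non-empty entries, and let $\Y_{I_b}$ be the $r$-tuple of words $(\Y_{I_{b,j}})_j$. For an $r$-tuple of words $y$, let $\|y\|$ be the sum of their lengths.

\begin{lemma}\label{lem:array}
Let $K\le n$ and $0<\theta\le1/2$. Let $F$ be a function of $r$ words, with values in $[-\infty,\infty)$, such that $\E e^F\le1$ for independent uniform words of any prescribed lengths. Then, with probability at least $1-e^{-\theta n}$, every array satisfies
\begin{equation}\label{eq:array}
\sum_bF(\Y_{I_b})\le3e(I)\ln(1/\theta)+8r^3\theta n,
\end{equation}
where the sum is over the rows having a non-empty entry.
\end{lemma}

Since $F\le0$ on a tuple of empty words, any other rows may also be included in the sum.

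\begin{proof}
Write $\Sigma(I)$ for the sum in \eqref{eq:array}, and call $I$ \emph{disjoint} if all its entries are pairwise disjoint. For a fixed disjoint array, independence gives $\E e^{\Sigma(I)}\le1$. A column with $i$ non-empty entries is determined by $i$ rows and by a non-decreasing sequence of $2i$ endpoints. Moreover,
\[
\sum_{i\ge0}\binom Ki\binom{n+2i-1}{2i}\theta^{3i}\le(1+\theta)^K(1-\theta)^{-n}\le e^{3\theta n}.
\]
Thus the sum of $\theta^{3e(I)}e^{\Sigma(I)}$ over all the disjoint arrays has expectation at most $e^{3r\theta n}$. By Markov's inequality, with probability at least $1-e^{-\theta n}$,
\begin{equation}\label{eq:disjoint}
\Sigma(I)\le3e(I)\ln(1/\theta)+4r\theta n\qquad\text{for every disjoint }I.
\end{equation}

A general array is now split by a coloring, a usual device for dependent sums (see \cite{Jan}). Join two distinct rows when an entry of one meets an entry of the other. If two intervals meet, one contains the left endpoint of the other. Charge the edge to the row owning this endpoint. A row owns at most $r$ left endpoints, and each lies in at most $r-1$ other entries. Every subgraph therefore has average degree at most $2r(r-1)$, and so the rows can be properly colored with $2r^2$ colors. Keeping the rows of one color and emptying the others gives a disjoint array. Summing \eqref{eq:disjoint} over the colors proves \eqref{eq:array}.
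\end{proof}

\begin{lemma}\label{lem:fail}
Let $\ell\ge1$ be an integer and $K=\lceil k/\ell\rceil$. If $G_n(k,d,\ell)$ fails, there is an array such that $S_0(\Y_{I_b})\le\ell$ for every $b$, and
\[
r(n-K)\le\sum_{b=1}^K\|\Y_{I_b}\|\le rn.
\]
\end{lemma}

\begin{proof}
Extend a word witnessing the failure to $u_1\cdots u_K$, where $|u_b|=\ell$. For $0\le j\le d$, consider the least $t\ge0$ such that $u_1\cdots u_b$ becomes a subsequence of $\Y^{(t)}$ after erasing at most $j$ of these pieces. Let $x_j(b)$ be the minimum of this $t$ and $n+1$. Then $x_j(0)=0$ and $x_j(K)=n+1$. Also, $x_j(b)$ is non-decreasing in $b$ and non-increasing in $j$, and erasing $u_b$ shows that $x_j(b)\le x_{j-1}(b-1)$. Hence
\[
I_{b,j}:=\{t:\,x_j(b-1)<t<x_j(b)\}
\]
defines an array, each column of which has total length between $n-K$ and $n$. By the minimality of $x_j(b)$, the piece $u_b$ is not a subsequence of $\Y_{I_{b,j}}$.
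\end{proof}

Now take $r$ independent uniform words, of lengths $n_1,\ldots,n_r$. Concatenating $r$ independent tuples, whose lengths are the cyclic shifts of $(n_1,\ldots,n_r)$, gives $r$ words of length $\sum_jn_j$. By subadditivity and symmetry, the original tuple satisfies $\E S_0\ge\sigma_r\sum_jn_j/r$. So, by Lemma~\ref{lem:S} and \eqref{eq:mcd}, Lemma~\ref{lem:array} applies to
\[
F(y)=\lambda\left(\frac{\sigma_r\|y\|}r-S_0(y)\right)-\frac{\lambda^2\|y\|}8,\qquad\lambda>0.
\]
On the event of that lemma, the failure of $G_n(k,d,\ell)$ implies
\[
\lambda\bigl(\sigma_r(n-K)-K\ell\bigr)-\frac{\lambda^2rn}8\le3rK\ln(1/\theta)+8r^3\theta n.
\]
With $\lambda=\ell^{-1/2}$ and $\theta=1/\ell$, this reads, as $n\to\infty$,
\[
\sigma_r-\nu\le\frac{\sigma_r\nu}\ell+\frac{r/8+3r\nu\ln\ell+8r^3}{\sqrt\ell}+o(1).
\]
This is false for a large fixed $\ell$ and all large $n$. Hence $\bbP(G_n(k,d,\ell))\ge1-e^{-n/\ell}$.

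\subsection{The bounds on $\sigma_r$}

Both arguments mirror those used by Li, Ren and Wen \cite{LRW} for the longest common subsequences of many words.

In a greedy embedding, each new letter of $\Y$ is matched with probability $1/m$. So, for $u\in\A^\ell$ and $\lambda\ge0$,
\begin{equation}\label{eq:bin}
\bbP\bigl(\df(u,\Y^{(t)})>0\bigr)=\bbP\bigl(\mathrm{Bin}(t,1/m)<\ell\bigr)\le\exp\bigl(\lambda\ell-(1-e^{-\lambda})t/m\bigr).
\end{equation}
Let $\delta=\sqrt{2\ln m/r}$, which we may assume to be less than $1$. Take $t=n$, $\ell=\lfloor(1-\delta)n/m\rfloor$ and $\lambda=\delta$. Then $r$ independent words have a common non-subsequence of length $\ell$ with probability at most $m^\ell e^{-r\delta^2n/(2m)}$, which tends to zero. This gives the upper bound in \eqref{eq:sigma}.

For the lower bound, build a word letter by letter, embedding it greedily in $\Y_1,\ldots,\Y_r$. At each step, look at the next letter of each of the $r$ sequences, and append the letter of $\A$ occurring least often among these, with ties broken alphabetically. Every letter looked at is consumed during that step, so the steps are i.i.d. Let $(M_\alpha)$ be the multinomial vector of counts, and $\pi=\E\min_\alpha M_\alpha/r$. By symmetry, each embedding advances on average by $1+m(1-\pi)$ per step. The law of large numbers gives $\sigma_r\le1/(m+1-m\pi)$. Finally,
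\[
r\left(\frac1m-\pi\right)\ge\E\left(\frac rm-M_{\alpha_1}\right)^+=\frac12\E\left|M_{\alpha_1}-\frac rm\right|\ge c\sqrt r.
\]
This completes the proof of Theorem~\ref{thm:gaps}.

\section{Proof of Theorem~\ref{thm:law}}

A \emph{run} is a maximal constant factor. Words with a bounded number of runs lead to \eqref{eq:V} through Donsker's theorem, much as for the longest common and increasing subsequences in \cite{BH}. The main task is to show that the other words can be ignored. Throughout, $\rho=m\nu>1$.

\subsection{Words with few runs}

Let $W_n^q(k)$ be defined as $W_n(k)$, with $z$ restricted to have at most $q$ runs. Let $V_q(\rho)$ be the min--max in \eqref{eq:V} for a given $q$, so that $V_q(\rho)\downarrow V(\rho)$.

\begin{lemma}\label{lem:few}
For fixed $q$, if $mk_n/n\to\rho>1$, then $(W_n^q(k_n)-n/m)/\sqrt n\Rightarrow V_q(\rho)$.
\end{lemma}

\begin{proof}
Let $\Phi(a,x;f)$ be the maximum in \eqref{eq:V}, with $\bm B$ replaced by a continuous $f$ having modulus of continuity $\omega_f$. Let $x$ and $x'$ have sums at least $1$, with $x_i\le x_i'+\eta$ for all $i$. In a subdivision admissible for $x$, remove the excess of each increment over $x_i'$, and give it to increments having room left. No $t_i$ moves by more than $q\eta$, and so
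\begin{equation}\label{eq:Phi}
\Phi(a,x;f)\le\Phi(a,x';f)+2q\,\omega_f(q\eta).
\end{equation}
In particular, the min--max is continuous in $(\rho,f)$.

Let $B^n_\alpha$ be the polygonal function equal to $n^{-1/2}\sum_{i\le s}(\bm1_{Y_i=\alpha}-1/m)$ at $s/n$. If $z$ consists of $nx_1/m$ letters $a_1$, followed by $nx_2/m$ letters $a_2$, and so on, then
\begin{equation}\label{eq:runs}
\frac{LC(z,\Y^{(n)})-n/m}{\sqrt n}=\max_t\sum_{i=1}^q\min\left(\frac{\sqrt n}m(x_i-t_i+t_{i-1}),\ B^n_{a_i}(t_i)-B^n_{a_i}(t_{i-1})\right),
\end{equation}
where $t$ ranges over the subdivisions of $[0,1]$ with points in $\mathbb Z/n$. Let $\eta=n^{-1/4}$, and suppose that $n$ is large and $\|\bm B^n\|_\infty\le n^{1/5}$.

If some increment of $t$ exceeds $x_i+\eta$, the sum in \eqref{eq:runs} is below $-2qn^{1/5}$. So \eqref{eq:runs} is at most $\Phi(a,(x_i+\eta)_i;\bm B^n)$. Conversely, round down to $\mathbb Z/n$ a subdivision which is optimal for $((x_i-\eta)^+)_i$. For the rounded subdivision, each minimum in \eqref{eq:runs} equals its second argument. By \eqref{eq:Phi}, it follows that \eqref{eq:runs} is within $4q\,\omega_{\bm B^n}(q\eta)$ of $\Phi(a,x;\bm B^n)$, uniformly in $z$. The possible vectors $x$ form a grid of mesh $m/n$ in their simplex, and Donsker's theorem finishes the proof.
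\end{proof}

\subsection{Words with many runs}

\begin{lemma}\label{lem:many}
Let $0<\epsilon\le1$ and $\Lambda\ge1$. There is an $M_0$ such that the following holds for all positive integers $n,h$ with $M:=n/h\ge M_0$. With probability at least $1-\exp(-M^{1/4})$, we have $LC(z,\Y^{(n)})>n/m$ for every word $z$ which satisfies $(1+\epsilon)n/m\le|z|\le\Lambda n$ and has at least $M^{9/10}$ runs, all of length divisible by $h$.
\end{lemma}

\begin{proof}
Here $M$ is large, and the constants may depend on $\epsilon$ and $\Lambda$. Let
\[
D=\lfloor\sqrt M\rfloor,\qquad w=\lfloor n/D\rfloor,\qquad L=\left\lceil\frac{(1+\epsilon/2)w}{mh}\right\rceil.
\]
Then $L$ is of order $\sqrt M$, and $Lh\le2w/m$. A \emph{unit} is a word $\alpha^h$, and a \emph{piece} is a concatenation of $L$ units. For a piece $u$, let $q(u)$ be the number of pairs of adjacent distinct units. We first show that
\begin{equation}\label{eq:gain}
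\E LC(u,\Y^{(w)})\ge\frac wm+c\,q(u)\sqrt h-C\sqrt w.
\end{equation}

Select $Q=\lfloor\epsilon q(u)/16\rfloor$ disjoint pairs of adjacent distinct units, and let $\ell=\lfloor w/m+Q\sqrt h/2\rfloor$. Since $Qh\le\epsilon w/(8m)$, we have $0\le\ell-Qh\le(L-2Q)h$. So we can also select $\ell-Qh$ letters outside these pairs. Embed the selection greedily in $\Y$, keeping from each pair $\alpha^h\beta^h$ only the unit for which $h$ letters are found first. This matches $\ell$ letters, in a time $\tau$ which is a sum of independent terms.

A single letter takes a time of mean $m$ and variance at most $m^2$. The mean number of fair tosses needed to obtain $h$ heads or $h$ tails is $2h(1-\binom{2h}h4^{-h})\le2h-\sqrt h$, and a letter of $\{\alpha,\beta\}$ takes a mean time $m/2$ to appear. A pair thus takes a time of mean at most $mh-m\sqrt h/2$. This time is the minimum of two variables of mean $mh$ and variance at most $m^2h$, so its variance is at most $2m^2h$. Hence $\E\tau\le w$ and $\Var\tau\le2m^2\ell$. Since $LC(u,\Y^{(w)})\ge\ell-(\tau-w)^+$, \eqref{eq:gain} follows.

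Let $\Y^{[1]},\ldots,\Y^{[D]}$ be the first $D$ consecutive blocks of $\Y$ of length $w$. By \eqref{eq:mcd}, outside an event of probability at most $D^2m^Lm^{-2L}\le\exp(-M^{1/4})$,
\begin{equation}\label{eq:unif}
\sum_{s\in A}LC(u,\Y^{[s]})\ge|A|\,\E LC(u,\Y^{(w)})-\sqrt{nL\ln m}
\end{equation}
for every piece $u$ and every interval $A\subset\{1,\ldots,D\}$.

Cut $z$ into pieces $u_1,\ldots,u_K$, discarding fewer than $L$ units at the end. Then $(1+\epsilon/4)D\le K\le CD$. Let $J=K-D+1$. For each $0\le j<J$, we may align $u_{s+j}$ with $\Y^{[s]}$ for all $s$. As $j$ varies, $u_b$ meets an interval of $n_b:=\min(b,K+1-b,D,J)$ blocks, and $\sum_bn_b=JD$. Averaging over $j$, and using \eqref{eq:unif} and \eqref{eq:gain},
\[
LC(z,\Y^{(n)})\ge\frac nm+\frac{c\sqrt h}J\sum_{b=1}^Kn_bq(u_b)-C\sqrt h\,M^{3/4}.
\]
Now $\sum_bq(u_b)\ge M^{9/10}-1-K-L\ge M^{9/10}/2$, while $q(u_b)\le L$. Let $t=M^{9/10}/(8L)$, which is of order $M^{2/5}$. The indices with $\min(b,K+1-b)\le t$ contribute at most $M^{9/10}/4$ to $\sum_bq(u_b)$, and all the others have $n_b\ge t$. So the middle term above is at least $c\sqrt h\,M^{4/5}$, which exceeds the last one.
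\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $1<\rho'<\rho$ and $k_n'=\lceil\rho'n/m\rceil$, and choose $\eta>0$ with $\rho'/m+2\eta<\nu$. Let $z$ attain $W_n(k_n)$. Among its non-empty subsequences, choose $z'$ maximizing $|z'|+\eta nq^{-1/10}$, where $q$ is the number of runs of $z'$. Then $|z'|\ge k_n-\eta n$.

If $q\ge2$, deleting a run lowers $q$ and cannot improve the maximum. So each run has length at least $\eta n((q-1)^{-1/10}-q^{-1/10})$, and thus at least
\[
h_q:=\lceil\eta nq^{-11/10}/10\rceil.
\]
Shortening each run to a multiple of $h_q$ removes at most $q(h_q-1)\le\eta n$ letters. For large $n$, this leaves a word with $q$ runs and length at least $k_n'$. With $\Lambda=\nu+1$, the ratio $M=n/h_q$ satisfies $q/\Lambda\le M\le10q^{11/10}/\eta$.

If $q>q_0$, with $q_0$ large, then $M\ge M_0$ and $q\ge M^{9/10}$, so Lemma~\ref{lem:many} applies with $\epsilon=\min(\rho'-1,1)$. Its conclusion contradicts \eqref{eq:easy}. A union bound over $q$ therefore gives, for large $n$,
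\begin{equation}\label{eq:reduce}
\bbP\bigl(W_n(k_n)<W_n^{q_0}(k_n')\bigr)\le\varepsilon(q_0):=\sum_{q>q_0}\exp\bigl(-(q/\Lambda)^{1/4}\bigr).
\end{equation}

Let $\xi_n=(W_n(k_n)-n/m)/\sqrt n$. Lemma~\ref{lem:few}, the bound $W_n\le W_n^q$, and \eqref{eq:reduce} give, for every $y$,
\begin{equation}\label{eq:sandwich}
\bbP(V(\rho)<y)\le\liminf_n\bbP(\xi_n<y)\le\limsup_n\bbP(\xi_n\le y)\le\bbP(V_{q_0}(\rho')\le y)+\varepsilon(q_0).
\end{equation}
Letting $y\to-\infty$ and then $q_0\to\infty$ shows that $V(\rho)$ is almost surely finite. Letting only $q_0\to\infty$ gives
\begin{equation}\label{eq:rhoprime}
\limsup_n\bbP(\xi_n\le y)\le\bbP(V(\rho')\le y),\qquad1<\rho'<\rho.
\end{equation}

It remains to replace $\rho'$ by $\rho$. Fix $1<\rho_2<\rho_1<\rho$ and $0<\gamma<1$, and let $\bar n=\lfloor\gamma n\rfloor$ and $\bar k=\lfloor\rho_1\bar n/m\rfloor$. Cutting both words in two shows that $W_n(k_n)$ is at least $W_{n-\bar n}(k_n-\bar k)$ plus a copy of $W_{\bar n}(\bar k)$. Moreover,
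\[
\frac{m(k_n-\bar k)}{n-\bar n}\longrightarrow\frac{\rho-\gamma\rho_1}{1-\gamma}>\rho.
\]
Applying \eqref{eq:rhoprime} to both terms, for any $\delta>0$,
\[
\limsup_n\bbP(\xi_n\le y)\le\bbP\bigl(\sqrt{1-\gamma}\,V(\rho)\le y+\delta\bigr)+\bbP\bigl(\sqrt\gamma\,V(\rho_2)\le-\delta\bigr).
\]
Let $\gamma\to0$ and then $\delta\to0$. Together with \eqref{eq:sandwich}, this proves that $\xi_n\Rightarrow V(\rho)$.

By \eqref{eq:mcd}, the variables $\xi_n-\E\xi_n$ are uniformly subgaussian. Tightness then bounds $\E\xi_n$, and all the moments converge. Finally, $V(\rho)\le\min_\alpha B_\alpha(1)$, so $V(\rho)$ is not constant.
\end{proof}

\section{Estimation of the Constants}

We now prove Theorem~\ref{thm:const}. The lower bound in (ii) follows from \eqref{eq:sigma} and \eqref{eq:compare}. For the rest, let $r=d+1$, fix $\nu\in(\nu_d,1/m)$, and let $k=\lfloor\nu n\rfloor$. Then $G_n(k,d,1)$ fails with overwhelming probability, and we deduce from this a lower bound on $\nu$.

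\subsection{Large alphabets}

Concatenating one non-subsequence of each of $r$ words gives $\nu_d\le\sigma_r\le r\nu_0=r/(mH_m)$.

For the converse, take the array of Lemma~\ref{lem:fail} with $\ell=1$. Group the letters of $\Y$ by $m$, to get a uniform word of length $\lfloor n/m\rfloor$ over $\A^m$, and keep in each entry only the complete groups. At least $r(n/m-3k)$ groups remain. On words over $\A^m$, let $F(y)=\|y\|-\ln m$ if some letter of $\A$ occurs nowhere in $y$, and $F(y)=-\infty$ otherwise. Since $(1-1/m)^m\le1/e$, Lemma~\ref{lem:array} applies, and gives
\[
r(n/m-3k)-k\ln m\le3rk\ln(1/\theta)+8r^3\theta n/m.
\]
For large $m$, take $\theta=1/\ln m$. Letting $n\to\infty$ and $\nu\downarrow\nu_d$,
\[
\frac{1-8r^2/\ln m}{m\nu_d}\le\frac{\ln m}r+3+3\ln\ln m,
\]
which proves (i).

\subsection{The effect of deletions on a fixed word}

The upper bound in (ii) rests on an alternative: either deletions shorten the embedding of a word substantially, or the word belongs to a small family.

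A \emph{phrase} of a word $v$ is an interval of positions for which there is an $s\ge1$ such that $p>s$ and $v_p=v_{p-s}$ at all its positions $p$ except possibly the first. Let $\kappa(v)$ be the least number of phrases in a partition of the positions of $v$. This is a form of the Lempel--Ziv complexity \cite{LZ}. It is subadditive, and it increases by $0$ or $1$ when a letter is appended. At most $(m\ell^2)^\kappa$ words of length $\ell$ have complexity $\kappa$.

Let $T_i(v):=\min\{t\ge0:\df(v,\Y^{(t)})\le i\}$. The two pointers in the next proof are an instance of the frog dynamics of \cite{BC}. That the difference of two such pointers is a random walk is the idea behind the embedding of \cite{CGK}.

\begin{lemma}\label{lem:LZ}
There exist $c_1\in(0,1]$ and $c_2>0$, depending only on $m$, such that for $u\in\A^\ell$, $0\le i\le\kappa(u)$ and $0\le x\le2m\ell$,
\[
\bbP\left(T_i(u)\ge m\ell-c_1\sqrt{i\kappa(u)}+x\right)\le e^{-c_2x^2/\ell}.
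\]
\end{lemma}

\begin{proof}
First consider one deletion in a non-empty word $v$, which we extend arbitrarily to the right. Let $P_0=0$, $P_0'=1$, and
\[
P_{t+1}=P_t+\zeta_t,\qquad P'_{t+1}=\max(P'_t+\zeta'_t,\,P_{t+1}+1),
\]
where $\zeta_t$ and $\zeta'_t$ are the indicators of $Y_{t+1}=v_{P_t+1}$ and of $Y_{t+1}=v_{P'_t+1}$. Both pointers have steps $0$ or $1$. By induction, the prefix of length $P_t$ is a subsequence of $\Y^{(t)}$, and so is the prefix of length $P'_t$ after one deletion. Let $\tau$ be the time at which $P'$ reaches $|v|$, so that $\df(v,\Y^{(\tau)})\le1$.

The process $R_t=\sum_{s<t}(\zeta'_s-\zeta_s)$ is a martingale whose non-zero steps are fair signs, and
\begin{equation}\label{eq:reflect}
P'_t-P_t=1+R_t+\max_{s\le t}(-R_s).
\end{equation}
Between two non-zero steps of $R$, the gap $P'-P$ is constant, and each position $p$ reached by $P'$ satisfies $v_p=v_{p-(P'-P)}$. So a partition into phrases is obtained by starting a phrase at position $1$, and at the first position reached by $P'$ at or after each non-zero step. Hence $R$ always makes at least $\kappa(v)-1$ non-zero steps by time $\tau$.

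The maximum of $j$ steps of a simple random walk has mean at least $c\sqrt j$. Optional stopping, applied to $R_t$ and to $P_t-t/m$, thus gives
\[
\E\tau=m|v|-m\,\E(P'_\tau-P_\tau)\le m|v|-c\sqrt{\kappa(v)}.
\]
By \eqref{eq:reflect} and the maximal Azuma inequality, $\bbP(|P'_t-t/m|\ge x)\le Ce^{-cx^2/t}$. Since $\{\tau\le t\}=\{P'_t\ge|v|\}$, it follows that $\bbP(|\tau-m|v||\ge x)\le Ce^{-cx^2/(|v|+x)}$. A bound of the same form then holds for $Z=\tau-\E\tau$. Integrating it, for $0\le\lambda\le c$,
\[
\E e^{\lambda Z}\le1+\lambda^2\E\bigl(Z^2e^{\lambda|Z|}\bigr)\le1+C|v|\lambda^2e^{C|v|\lambda^2}\le e^{2C|v|\lambda^2}.
\]

For $i\ge1$, cut off from $u$, successively, $i-1$ factors of complexity exactly $\lfloor\kappa(u)/i\rfloor\ge\kappa(u)/(2i)$. By subadditivity, the remaining factor has at least this complexity. Embed the $i$ factors one after the other as above. The times are independent, their sum is at least $T_i(u)$, and its mean is at most $m\ell-c_1\sqrt{i\kappa(u)}$. Chernoff's bound concludes. For $i=0$, it applies directly to a sum of geometric variables.
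\end{proof}

\subsection{The rate of convergence of $\nu_d$}

Let $d$ be large, and let
\[
\ell=\lceil(d^2/\ln d)^{1/3}\rceil,\qquad w=m\ell,\qquad\theta=d^{-5},\qquad K=\lceil k/\ell\rceil.
\]
With overwhelming probability, some word $u_1\cdots u_K$, with $|u_b|=\ell$, satisfies $\df(u_1\cdots u_K,\Y^{(n)})>d$, and \eqref{eq:array} holds for the finitely many functions $F$ used below. We work on this event. For $0\le j\le d$, let
\[
x_j(b)=\min\bigl(n+1,T_j(u_1\cdots u_b)\bigr),\qquad\Delta_{b,j}=x_j(b)-x_j(b-1).
\]
Then $\sum_{b,j}\Delta_{b,j}=r(n+1)$, and we bound this sum from above. Dropping the last matched letter shows that
\begin{equation}\label{eq:strict}
T_{j+1}(v)<T_j(v)\ \text{ for }j<|v|,\qquad T_j(v)<T_j(v\alpha)\ \text{ for }j\le|v|.
\end{equation}

\medskip\noindent\emph{Long jumps.}
Deleting all of $u_b$ gives $x_j(b)\le x_{j-\ell}(b-1)$. So, for $j$ in a given class modulo $\ell$, the open intervals $(x_j(b-1),x_j(b))$ with $\Delta_{b,j}>2w$ are the non-empty entries of an array. No factor of $\Y$ in row $b$ has $u_b$ as a subsequence.

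With $\lambda=\ln2$ and $t\ge2w$, the bound in \eqref{eq:bin} is at most $e^{-t/(7m)}$. Hence Lemma~\ref{lem:array} applies to the function equal to $\|y\|/(7m)-\ell\ln m$ when $S_0(y)\le\ell$ and every non-empty word of $y$ has length at least $2w$, and to $-\infty$ otherwise. The total length $\Sigma$ of the array therefore satisfies
\[
\frac\Sigma{7m}\le K\ell\ln m+\frac{3\Sigma}{2w}\ln(1/\theta)+8r^3\theta n.
\]
Since $\ell\ge21\ln(1/\theta)$, this gives $\Sigma\le Cn$. Summing over the $\ell$ classes,
\begin{equation}\label{eq:long}
\sum_{b,j}\Delta_{b,j}\bm1_{\Delta_{b,j}>2w}\le C\ell n.
\end{equation}

\medskip\noindent\emph{Jumps from one window.}
For $u\in\A^\ell$, $y\in\A^{3w}$ and $0\le t<w$, let $T_i(u,t;y)$ be the number of letters of $y$ after position $t$ needed to embed $u$ with at most $i$ deletions, truncated at $2w$. Let
\[
g(u,y):=\max_{0\le t<w,\ 0\le i\le\kappa(u)}\left(T_i(u,t;y)-w+c_1\sqrt{i\kappa(u)}\right)^+.
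\]
There are at most $2m\ell^2$ terms, each at most $2w$. So, by Lemma~\ref{lem:LZ},
\begin{equation}\label{eq:g}
\E\exp\left(\frac{c_2\,g(u,\Y^{(3w)})^2}{2\ell}\right)\le4m\ell^2.
\end{equation}

For $b>d$ and $s\ge0$ with $(s+3)w\le n$, let $\mathcal J_{b,s}=\{j:sw\le x_j(b-1)<(s+1)w\}$. By \eqref{eq:strict}, this set consists of $f\le w$ consecutive integers. Write $g_{b,s}=g(u_b,\Y_{(sw,(s+3)w]})$ and $\kappa_b=\kappa(u_b)$. If $0\le i\le\kappa_b$ and both $j$ and $j-i$ belong to $\mathcal J_{b,s}$, then making $i$ of the $j$ deletions in $u_b$ gives
\[
\min(\Delta_{b,j},2w)\le x_{j-i}(b-1)-x_j(b-1)+w+g_{b,s}-c_1\sqrt{i\kappa_b}.
\]
Let $i=\lfloor i_0\rfloor$, where $i_0=\kappa_b(c_1f/(4w))^2\le\min(\kappa_b,f/2)$. Use the last bound with this $i$ for the $f-i$ largest indices, and with $0$ in place of $i$ for the others. The differences $x_{j-i}(b-1)-x_j(b-1)$ sum to at most $iw$, and $\sqrt i\ge\sqrt{i_0}-1$. Hence
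\begin{align}
\sum_{j\in\mathcal J_{b,s}}\min(\Delta_{b,j},2w)&\le f(w+g_{b,s})+iw-\frac{c_1f}2\sqrt{i\kappa_b}\notag\\
&\le f(w+\sqrt\ell)+fg_{b,s}-\frac{c_1^2\kappa_bf^2}{16w}.\label{eq:window}
\end{align}

Call $(b,s)$ \emph{heavy} if $f\ge1$ and $g_{b,s}>A\sqrt{\ell\ln d}$, where $A=A(m)$ is chosen below. For a heavy pair, maximizing over $f$ bounds the last two terms of \eqref{eq:window} by $C\ell g_{b,s}^2/\kappa_b$. The jumps not covered by any $\mathcal J_{b,s}$ have $b\le d$ or start beyond $n-3w$. After truncation, they contribute $O(1)$ as $n\to\infty$. Therefore,
\begin{equation}\label{eq:short}
\sum_{b,j}\min(\Delta_{b,j},2w)\le rK\bigl(w+(A+1)\sqrt{\ell\ln d}\bigr)+C\ell\sum_{\text{heavy}}\frac{g_{b,s}^2}{\kappa_b}+O(1).
\end{equation}

\medskip\noindent\emph{Heavy pairs.}
Sort the heavy pairs into at most $3m\ell$ classes, according to the value $\kappa$ of $\kappa_b$, to $b$ modulo $m$, and to $s$ modulo $3$. For each pair of a class, put the interval $(sw,(s+3)w]$ in row $b$ and column $\min\mathcal J_{b,s}$. This defines an array, since by \eqref{eq:strict} each $x_j$ advances by at least $w$ over $m$ rows, until it reaches $n+1$.

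On tuples whose non-empty words all have length $3w$, let
\[
F(y)=\max_{u\in\A^\ell:\,\kappa(u)=\kappa}\ \sum_{j:\,|y^j|>0}\left(\frac{c_2\,g(u,y^j)^2}{2\ell}-\ln(4m\ell^2)\right)-\kappa\ln(m\ell^2),
\]
and let $F=-\infty$ elsewhere. By \eqref{eq:g} and the count of the words of complexity $\kappa$, Lemma~\ref{lem:array} applies to $F$. Choose $A$ so that $c_2A^2\ln d\ge4\ln(4m\ell^2)+12\ln(1/\theta)$. If $K_\kappa$ is the number of $b$ with $\kappa_b=\kappa$, then \eqref{eq:array} gives
\[
\frac{c_2}{4\ell}\sum_{(b,s)\text{ in the class}}g_{b,s}^2\le K_\kappa\,\kappa\ln(m\ell^2)+8r^3\theta n.
\]
Dividing by $\kappa$ and summing over the classes,
\begin{equation}\label{eq:heavy}
\sum_{\text{heavy}}\frac{g_{b,s}^2}{\kappa_b}\le CK\ell\ln d+C\ell^2r^3\theta n\le Cn\ln d.
\end{equation}

Finally, combine \eqref{eq:long}, \eqref{eq:short} and \eqref{eq:heavy}, divide by $rn$, and let $n\to\infty$:
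\[
1\le m\nu+C\sqrt{\frac{\ln d}\ell}+C\,\frac{\ell\ln d}d\le m\nu+C(\ln d)^{2/3}d^{-1/3}.
\]
Letting $\nu\downarrow\nu_d$, and enlarging $C$ to cover the small values of $d$, completes the proof of Theorem~\ref{thm:const}.

\section{Concluding Remarks}

\begin{itemize}
\item For $\nu=1/m-\delta$, with $\delta$ small and fixed, Theorem~\ref{thm:gaps} shows that the worst word needs an order $\delta^{-2}$ of gaps of bounded length. For its number of unmatched letters, Theorem~\ref{thm:const} only gives the bounds $c\delta^{-2}$ and $C\delta^{-3}\ln^2(1/\delta)$. We do not know whether $\nu_d=\sigma_{d+1}$, which would make the first bound sharp. The order of $n/m-W_n(\lfloor n/m\rfloor)$ is also left open.

\item For $k\ge n$, every $z$ contains some letter at least $n/m$ times, so a constant word is the worst one, and $V(\rho)=\min_\alpha B_\alpha(1)$ for $\rho\ge m$. For $1<\rho<m$, instead, $V(\rho)<\min_\alpha B_\alpha(1)$ with positive probability. To see this, take $q=m$, $a_i=\alpha_i$ and $x_i=\rho/m$. The path $f_{\alpha_i}(t)=(i-(m+1)/2)\,t(1-t)$ is in the support of $\bm B$ and vanishes at $t=1$, while the sum in \eqref{eq:V} equals $-\sum_it_i(1-t_i)<0$ for every admissible subdivision.

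\item Let the letters of $\Y$ have an arbitrary law, with smallest probability $p_*>0$. Lemmas~\ref{lem:array} and~\ref{lem:fail} hold for this law with the same proofs, and the bound in \eqref{eq:bin} holds with $p_*$ in place of $1/m$. Take $F(y)=(1-e^{-\lambda})p_*\|y\|-r\lambda\ell-\ell\ln m$ when $S_0(y)\le\ell$, and $F=-\infty$ otherwise. With overwhelming probability, the failure of $G_n(k,r-1,\ell)$ then forces
\[
(1-e^{-\lambda})p_*\left(1-\frac\nu\ell\right)\le\nu\left(\lambda+\frac{\ln m}r+\frac{3\ln(1/\theta)}\ell\right)+8r^2\theta+o(1).
\]
For $\nu<p_*$, this is false once $\lambda$, $1/r$, $\theta$ and $1/\ell$ are taken small, in that order. So boundedly many deletions suffice for every $\nu<p_*$, and a constant word shows that $p_*$ cannot be improved.
\end{itemize}

\end{document}
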